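\documentclass[pra,11pt,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Direct Proof of Beigi's Quantum Data Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beigi proved that local operations on any number of copies of a bipartite quantum state cannot produce a state whose maximal correlation exceeds that of one copy. His proof identifies maximal correlation with the second Schmidt coefficient of an auxiliary operator. In this paper we prove the theorem directly from the definition. We write a covariance in a tensor product of two states as a sum of covariances in the factors, in such a way that local operators stay local. Tensorization then follows from the triangle inequality, and data processing follows from tensorization and the unitary dilation of a channel.
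\end{abstract}


\maketitle

\section{Introduction}

Suppose that Alice and Bob hold $n$ copies of a state $\rho_{AB}$, where $n$ is as large as they wish, and that they cannot communicate. By applying channels $\Phi$ and $\Psi$ to their own registers they prepare
$$\sigma_{EF}=\Phi\otimes\Psi(\rho_{AB}^{\otimes n}).$$
Which states can they reach? A measure of correlation that grows with $n$, such as mutual information, rules out nothing. Beigi~\cite{Beigi} defined the quantum \emph{maximal correlation} $\mu(\cdot)$, and proved as his main result that
$$\mu(\sigma_{EF})\leq\mu(\rho_{AB})$$
regardless of $n$. The heart of this result is \emph{tensorization}: the maximal correlation of a tensor product is the larger of the maximal correlations of its two factors.

In the classical case maximal correlation goes back to Hirschfeld, Gebelein and R\'enyi~\cite{Hirschfeld,Gebelein,Renyi}, and tensorization was proved by Witsenhausen~\cite{Witsenhausen}. One proof expresses maximal correlation as the second singular value of a matrix; see~\cite{KangUlukus}. Another, due to Kumar~\cite{Kumar} and reproduced in~\cite[Theorem~1]{EtesamiGohari}, conditions on the value of one of the two independent pairs and uses the law of total variance.

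The quantum proof in~\cite{Beigi}, restated in~\cite{BeigiEnt}, is of the first kind. It takes the Schmidt decomposition of $(I\otimes\rho_B^{-1/2})\rho_{AB}(\rho_A^{-1/2}\otimes I)$ in a tensor product of operator spaces. It then shows that the first coefficient is $1$, finds the corresponding Schmidt vectors, identifies the second coefficient with $\mu(\rho_{AB})$, and finally uses the multiplicativity of Schmidt coefficients. George and Tomamichel~\cite{GeorgeTomamichel} developed the operator-theoretic approach in non-commutative $L^2$ spaces and extended the theorem to a family of coefficients. Beigi and Rahimi-Keshari~\cite{BeigiRahimi} extended it to a multipartite invariant, the maximal correlation ribbon.

The contribution of this paper is a quantum proof of the second kind, which needs none of the above steps. The plan is Kumar's. The obstacle to it is that an entangled pair has no values on which Alice and Bob could condition. We replace these values with the \emph{matrix blocks} of the operators in an eigenbasis of the shared state, including the off-diagonal blocks. Although this basis may be entangled, the blocks of a local operator are local, so the definition of $\mu(\cdot)$ applies to each of them.

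\section{Maximal correlation through covariances}\label{sec:main}

In this section all registers are finite dimensional, and states may have any rank. We identify an operator $X_A$ with $X_A\otimes I_B$, and $Y_B$ with $I_A\otimes Y_B$. The maximal correlation of $\rho_{AB}$ is~\cite{Beigi}
\begin{align}
\mu(\rho_{AB})=\sup\,\, & |\tr(\rho_{AB}\,X_A\otimes Y_B^\dagger)|\nonumber\\
& \tr(\rho_AX_A)=\tr(\rho_BY_B)=0,\quad \tr(\rho_AX_AX_A^\dagger)=\tr(\rho_BY_BY_B^\dagger)=1.\label{eq:def}
\end{align}
The operators need not be hermitian, and the supremum of the empty set is $0$. For any state $\rho$ and operators $X,Y$ on its Hilbert space, let
$$\Cov_\rho(X,Y)=\tr(\rho XY^\dagger)-\tr(\rho X)\,\overline{\tr(\rho Y)},\qquad \Var_\rho(X)=\Cov_\rho(X,X).$$
Then $\mu(\rho_{AB})$ is the least $r\geq0$ such that
\begin{align}\label{eq:r}
2\,|\Cov_\rho(X_A,Y_B)|\leq r\,\big[\Var_\rho(X_A)+\Var_\rho(Y_B)\big]\qquad\text{for all }X_A,Y_B.
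\end{align}
Indeed, applying~\eqref{eq:r} to the operators in~\eqref{eq:def} gives $\mu\leq r$. Conversely, centering and rescaling give $|\Cov_\rho(X,Y)|\leq\mu\sqrt{\Var_\rho(X)\Var_\rho(Y)}$, which implies~\eqref{eq:r} for $r=\mu$. (A centered operator $Z$ of zero variance satisfies $\rho^{1/2}Z=0$, so all its covariances vanish.)

Our only tool is the following law of total covariance.

\begin{lemma}\label{lem:total}
Let $\rho$ be a state on $S$, and let $\sigma=\sum_js_j\ket j\bra j$ be a state on $T$, where $\{\ket j\}$ is an orthonormal basis of the whole space $\mathcal H_T$. For an operator $X$ on $ST$ define its blocks and its partial mean by
$$X_{jk}=(I_S\otimes\bra j)\,X\,(I_S\otimes\ket k),\qquad \widehat X=\tr_S\big((\rho\otimes I_T)X\big).$$
Then for all $X,Y$ on $ST$,
\begin{align}\label{eq:total}
\Cov_{\rho\otimes\sigma}(X,Y)=\Cov_\sigma(\widehat X,\widehat Y)+\sum_{j,k}s_j\Cov_\rho(X_{jk},Y_{jk}).
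\end{align}
\end{lemma}

\begin{proof}
The entries of $\widehat X$ are $\tr(\rho X_{jk})$, so matrix multiplication gives
\begin{align*}
\tr\big((\rho\otimes\sigma)XY^\dagger\big)&=\sum_{j,k}s_j\tr\big(\rho\,X_{jk}(Y_{jk})^\dagger\big),\\
\tr\big(\sigma\widehat X\widehat Y^\dagger\big)&=\sum_{j,k}s_j\tr(\rho X_{jk})\,\overline{\tr(\rho Y_{jk})}.
\end{align*}
Subtract the second line from the first, and note that the means of $\widehat X,\widehat Y$ in $\sigma$ equal those of $X,Y$ in $\rho\otimes\sigma$.
\end{proof}

We can now prove Theorem~2 of~\cite{Beigi}.

\begin{theorem}\label{thm:main}
For all states $\rho_{AB}$ and $\sigma_{A'B'}$, and every completely positive trace-preserving map $\Phi$ from $B$ to a register $F$,
\begin{enumerate}
\item[{\rm(a)}] $\mu(\rho_{AB}\otimes\sigma_{A'B'})=\max\{\mu(\rho_{AB}),\mu(\sigma_{A'B'})\}$, where Alice holds $AA'$ and Bob holds $BB'$;
\item[{\rm(b)}] $\mu(\mathcal I_A\otimes\Phi(\rho_{AB}))\leq\mu(\rho_{AB})$.
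\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $r=\max\{\mu(\rho),\mu(\sigma)\}$. Discarding a register only restricts the operators available in~\eqref{eq:def}, so $\mu(\rho\otimes\sigma)\geq r$.

For the other direction use Lemma~\ref{lem:total} with $S=AB$ and $T=A'B'$. Write Alice's operator as $X=\sum_iM_i\otimes N_i$, with $M_i$ on $A$ and $N_i$ on $A'$. Then
$$X_{jk}=\sum_i\bra jN_i\otimes I_{B'}\ket k\,M_i\quad\text{acts on }A,\qquad \widehat X=\sum_i\tr(\rho_AM_i)\,N_i\quad\text{acts on }A'.$$
Likewise, for Bob's operator $Y$, the blocks $Y_{jk}$ act on $B$ and $\widehat Y$ acts on $B'$. So~\eqref{eq:r} applies to every term on the right of~\eqref{eq:total}, and
\begin{align*}
2\,|\Cov_{\rho\otimes\sigma}(X,Y)|&\leq r\big[\Var_\sigma(\widehat X)+\Var_\sigma(\widehat Y)\big]+r\sum_{j,k}s_j\big[\Var_\rho(X_{jk})+\Var_\rho(Y_{jk})\big]\\
&=r\big[\Var_{\rho\otimes\sigma}(X)+\Var_{\rho\otimes\sigma}(Y)\big].
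\end{align*}
The equality is~\eqref{eq:total} for the pairs $(X,X)$ and $(Y,Y)$. Hence $\mu(\rho\otimes\sigma)\leq r$.

(b) Every channel has a unitary dilation~\cite[Section~8.2]{NielsenChuang}: $\Phi(M)=\tr_D\big(U(M\otimes\tau_C)U^\dagger\big)$ for some state $\tau_C$ and some unitary $U$ from $BC$ to $FD$. As a bipartite state in which Alice's register is trivial, $\tau_C$ has maximal correlation $0$. So by (a), appending it does not change $\mu$. Applying $U$ only relabels Bob's operators, and discarding $D$ only restricts them.
\end{proof}

The main result of~\cite{Beigi}, its Corollary~3, follows.

\begin{corollary}\label{cor:main}
If $\sigma_{EF}=\Phi\otimes\Psi(\rho_{AB}^{\otimes n})$ for some $n$ and some completely positive trace-preserving maps $\Phi_{A^n\to E}$ and $\Psi_{B^n\to F}$, then $\mu(\sigma_{EF})\leq\mu(\rho_{AB})$.
\end{corollary}

\begin{proof}
The definition of $\mu$ is symmetric in the two parties. Using (b) on each side, and then (a) repeatedly, we get $\mu(\sigma_{EF})\leq\mu(\rho_{AB}^{\otimes n})=\mu(\rho_{AB})$.
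\end{proof}

Let us see what the blocks are in two cases. If $A'B'$ is classical and the operators are diagonal on it, only the blocks with $j=k$ survive. Then~\eqref{eq:total} is the usual law of total covariance, and we are back to Kumar's argument. In contrast, let $\sigma_{A'B'}$ be diagonal in the Bell basis $\ket j=(P_j\otimes I)(\ket{00}+\ket{11})/\sqrt2$, where $P_0=I$ and $P_1,P_2,P_3$ are the Pauli matrices. For $X=\sum_iM_i\otimes P_i$ we find
$$X_{jk}=\frac12\sum_i\tr(P_jP_iP_k)\,M_i.$$
Every diagonal block equals $M_0$, and $M_1,M_2,M_3$ appear only off the diagonal. So conditioning on the outcome of a measurement in the eigenbasis would lose them. The sum over $k$ in~\eqref{eq:total} keeps them.

\begin{remark}\label{rem:two}
{\rm Beigi also shows that (b) holds when $\Phi$ is only 2-positive and trace-preserving. His argument does not use Schmidt coefficients, and we recall it for completeness. The adjoint $\Phi^*$ is unital and 2-positive. Put $Z=\Phi^*(Y)$. Applying $\Phi^*$ entrywise to
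$\left(\begin{smallmatrix}YY^\dagger&Y\\ Y^\dagger&I\end{smallmatrix}\right)\geq0$
gives the Schwarz inequality $ZZ^\dagger\leq\Phi^*(YY^\dagger)$. Thus if $X,Y$ satisfy~\eqref{eq:def} for $\omega=\mathcal I_A\otimes\Phi(\rho)$, then $X,Z$ have mean zero and variance at most $1$ in $\rho$. By~\eqref{eq:r}, $|\tr(\omega\,X\otimes Y^\dagger)|=|\Cov_\rho(X,Z)|\leq\mu(\rho)$.}
\end{remark}

\section{Other settings}

In this section we record two extensions that come with the proof. Neither is needed above. First, no marginal state was inverted, so the dimension plays no role.

\begin{proposition}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for density operators on separable Hilbert spaces, with the supremum in~\eqref{eq:def} taken over bounded operators.
\end{proposition}

\begin{proof}
The series $\sum_kX_{jk}(Y_{jk})^\dagger$ has bounded partial sums and converges strongly to $(XY^\dagger)_{jj}$, so the two expansions in the proof of Lemma~\ref{lem:total} remain valid. They converge absolutely by the Cauchy-Schwarz inequality, since $\sum_{j,k}s_j\tr(\rho X_{jk}(X_{jk})^\dagger)\leq\|X\|^2$ and similarly for $Y$. If $X$ acts on $AA'$, then $X_{jk}$ commutes with all bounded operators on $B$, and $\widehat X$ commutes with all those on $B'$. So they act on $A$ and $A'$ respectively, and the same reasoning applies to $Y$. The rest of the proof of (a) is unchanged, and Remark~\ref{rem:two} gives (b).
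\end{proof}

Second, Lemma~\ref{lem:total} does not depend on the number of parties. For a state $\rho$ on $A_1\cdots A_m$, let $\mathcal K(\rho)$ be the set of finite nonnegative combinations of the $m\times m$ matrices $[\Cov_\rho(X_a,X_b)]_{a,b}$, where each $X_a$ acts on $A_a$. Let $\mathcal D$ be the set of diagonal matrices with nonnegative entries.

\begin{proposition}
For $m$-partite states on finite dimensional registers, $\mathcal K(\rho\otimes\sigma)=\mathcal K(\rho)+\mathcal K(\sigma)$. If local channels transform $\rho^{\otimes n}$ to $\sigma$, then $\mathcal K(\sigma)\subseteq\mathcal K(\rho)+\mathcal D$.
\end{proposition}

\begin{proof}
Apply~\eqref{eq:total} to every entry of a covariance matrix. Blocks and partial means are local as before, so $\mathcal K(\rho\otimes\sigma)\subseteq\mathcal K(\rho)+\mathcal K(\sigma)$. Operators acting on only one factor give the reverse inclusion. In particular $\mathcal K(\rho^{\otimes n})=\mathcal K(\rho)$. Now dilate the local channels. The ancillas are in a product state, whose covariance matrices lie in $\mathcal D$. Local unitaries preserve $\mathcal K$, and discarding registers cannot enlarge it.
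\end{proof}

This proposition is closely related to the tensorization and monotonicity of the maximal correlation ribbon~\cite{BeigiRahimi}, and to the covariance decomposition for quantum networks with independent sources~\cite{Aberg}. We include it to show the scope of the argument and claim no priority for it.

\section{Concluding remarks}

We derived the main result of~\cite{Beigi} from the single identity~\eqref{eq:total}. Splitting off the covariance of partial means is a standard idea, familiar from martingale proofs of the Efron-Stein inequality. What makes it sufficient here is that the remainder is a nonnegative combination of covariances of local operators in the other factor. The only operator we diagonalized was a density matrix, and we did not even need the bound $\mu\leq1$.

Our argument does not give Beigi's formula for $\mu(\rho_{AB})$ as a Schmidt coefficient, nor his inequalities for the later coefficients. That formula remains useful for computing maximal correlation, but the bound on local state transformations does not depend on it.

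\end{document}
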